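# Identifiability from Marginal Summaries: On the Eligibility Sets of the NASA Langley Uncertainty Quantification Challenge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Huang and Lam declare a simulator parameter eligible if some input distribution reproduces the marginal distributions of $m$ output summaries. We ask whether their eligibility set shrinks to the truth. For almost every smooth model with $d\ge2$ aleatory inputs, for every $m$, and under explicit conditions on the extremes of the summaries, we show that near the truth their linear program checks only the ranges of the summaries. If the true input stays away from the boundary of its domain, a whole ball of wrong parameters matches all marginals exactly. If it fills the domain, the set shrinks no faster than $n^{-1/d}$ and rescales to a deterministic polyhedron. Further information requires an abelian relation, in the sense of web geometry, among the summaries. In the first regime, the largest number of parameters that $m$ summaries in general position can identify is exactly Castelnuovo's number.

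---

We study the calibration method that Bai, Huang and Lam [1] developed for the NASA Langley Challenge [2]. Their eligibility set covers the true parameter whichever summaries are used, and they choose the number of summaries by weighing representativeness against a Bonferroni penalty. Unlimited data remove the penalty. We ask how much the summaries then reveal.

The simulator has an aleatory input $a\in A\subset\mathbb R^d$, $d\ge2$, whose distribution is unknown, and an epistemic parameter $e\in E_0\subset\mathbb R^p$, whose true value $e_0$ is interior. The set $A$ is a box or a compact connected domain with smooth boundary. Write $X_v(a,e)$, $v=1,\dots,m$, for the summaries of the output, and $\hat F_v$ for their empirical distribution functions from $n$ i.i.d. observations. Given independent draws $a^{(1)},\dots,a^{(k)}$ from the uniform law $P_0$ on $A$, the degree of eligibility is

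$$q^*(e)=\sqrt n\,\min_W\max_v\sup_x\Big|\sum_{j=1}^kW_jI(X_v(a^{(j)},e)\le x)-\hat F_v(x)\Big|,\tag{1}$$

where $W$ ranges over probability vectors. The eligibility set is $E=\{e:q^*(e)\le q\}$, where $q>0$ is a Kolmogorov–Smirnov (KS) critical value. As in [1], we let $n\to\infty$ and $k/n\to\infty$.

## 1. Overview of Our Results

Let $A=[0,2]^2$, let the true input be uniform on the disc of radius $1/2$ about $(1,1)$, and take

$$X(a,e)=(a_1,\ a_2,\ a_1^2+c\,a_1a_2+a_2^2+e).\tag{2}$$

A single observation determines $e$. When $c=0$ the marginals do too, since $e=\mathbb EX_3-\mathbb EX_1^2-\mathbb EX_2^2$. When $c=1$, however, every $e$ near $e_0$ admits an input density that reproduces all three marginals exactly.

The difference is that for $c=0$ a nontrivial sum of univariate functions of the summaries vanishes identically. Theorem 1 evaluates $q^*$ near $e_0$ when no such relation exists. Theorem 2 shows that this is the generic situation, however many summaries are used. Theorem 3 determines how many parameters can be identified when relations do exist.

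## 2. Witnesses, Endpoints and Relations

We allow two types of summaries, modeled on the heights and positions of the Fourier peaks in [1]. A *continuous* summary is a continuous function that agrees at each point with one of finitely many $C^1$ functions of $(a,e)$, its branches. A *discrete* summary takes finitely many values. Let $\lambda_v$ be Lebesgue measure for the first type and counting measure for the second. Gradients of summaries are taken in $a$.

The true input has a bounded $P_0$-density $f_0$, which is continuous and positive on a connected open set $\Omega\subset A$ and zero elsewhere. Let $\mu_v$ be the true law of summary $v$ and $I_v$ its support. For a continuous summary, $I_v$ is an interval with interior $I_v^\circ$. For a discrete one, put $I_v^\circ=I_v$. Let $\ell_v^e$ be the law of $X_v(\cdot,e)$ under $P_0$.

A point $a\in\operatorname{int}A$ is *regular* if, near $(a,e_0)$, each continuous summary is $C^1$ with nonzero gradient and each discrete summary is constant. The regular points of $\Omega$ form an open set $\Omega'$, which $X_v(\cdot,e_0)$ maps into $I_v^\circ$.

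A *witness* for a level $s\in I_v$ is a regular point $a$ with $X_v(a,e_0)=s$ such that, for every $w\ne v$, we have $X_w(a,e_0)\in I_w^\circ$ and, if both summaries are continuous, $\nabla X_v$ and $\nabla X_w$ are linearly independent at $(a,e_0)$.

An endpoint of the interval $I_v$ is *slack* if it has a witness. The simulator can then go beyond it. Put $b(e)=\max_AX_v(\cdot,e)$. The upper endpoint $s^*$ is *tight* if:

- $b(e_0)=s^*$, and this maximum is attained at a single point $a^*$.
- For $w\ne v$, the values of $X_w$ near $(a^*,e_0)$ lie in a compact subset of $I_w^\circ$, and any branches of $X_w$ active at that point have nonzero gradient there.
- For some $\beta\ge1$ and $t_0>0$, and uniformly for $e$ near $e_0$, the law $\ell_v^e$ has a density on $(s^*-t_0,b(e)]$ that lies between two positive multiples of $(b(e)-s)^{\beta-1}$.

Tight lower endpoints are defined symmetrically.

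**Assumption 1.** (i) Almost every point of $\Omega$ is regular, and each $\mu_v$ has a density in $L^2(\lambda_v)$. (ii) Every level in every $I_v^\circ$ has a witness in $\Omega$. (iii) Every endpoint of a continuous summary is slack or tight.

A *relation* is a tuple $g=(g_1,\dots,g_m)$, with $g_v$ continuous on $I_v^\circ$, such that

$$\sum_vg_v(X_v(a,e_0))=0\quad\text{for all }a\in\Omega'.$$

The *rank* $\rho$ is the dimension of the space of relations modulo the constant ones.

## 3. Matching the Marginals at a Wrong Parameter

Let $T_ef$ be the tuple of images of the measure $fP_0$ under the maps $X_v(\cdot,e)$. For tuples of measures and functions, write $\langle\nu,g\rangle=\sum_v\int g_v\,d\nu_v$. Then $\langle T_ef,g\rangle=\int f\,T_e^*g\,dP_0$, where $T_e^*g=\sum_vg_v(X_v(\cdot,e))$. The norm $\|\cdot\|_2$ is that of $L^2(P_0)$. The KS distance between tuples is the largest KS distance between corresponding components.

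A *test tuple* is a tuple of signed measures with $\lambda_v$-densities in $C_c(I_v^\circ)$. If $\rho<\infty$, fix test tuples $\zeta^1,\dots,\zeta^\rho$, with every component of total mass zero, such that only the constant relations are annihilated by all of them. This is possible because a continuous function annihilated by all mean-zero test functions is constant.

A tuple of probability measures $\nu_v=H_v\mu_v$ is *$(C,\delta)$-admissible for $e$* if:

- $0\le H_v\le2$, and $|H_v-1|\le\delta$ except within distance $\delta$ of a tight endpoint.
- $\nu_v\le C\ell_v^e$ at distance less than $t_0$ from a tight endpoint.

**Lemma 1.** *Suppose Assumption 1 holds and $\rho<\infty$. For all $C,\sigma>0$ there are $\delta>0$ and $M<\infty$ with the following property. If $|e-e_0|<\delta$ and $\nu$ is $(C,\delta)$-admissible for $e$, then*

$$T_ef=\nu+\sum_{i=1}^\rho t_i\zeta^i\quad\text{for some } f\ge0 \text{ with } \|f\|_2\le M \text{ and some } t\in[-\sigma,\sigma]^\rho.$$

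Thus infinitely many marginal constraints can be met exactly, up to $\rho$ scalar obstructions. Appendix A contains the proof.

## 4. Evaluating the Degree of Eligibility

Index the tight endpoints by $i$, with exponents $\beta_i$. Define the gap $\gamma_i(e)=s^*-b(e)$ at an upper endpoint, and symmetrically at a lower one. Let $\tau_i(t)$ be the true probability that the corresponding summary lies within $t$ of that endpoint, with $\tau_i(t)=0$ for $t\le0$. Put

$$\Delta_\theta(e)=\max_i\tau_i\big((1+\theta)\gamma_i(e)\big),$$

where an empty maximum is zero. Near $e_0$, the quantity $\Delta_0(e)$ is the largest probability that an observed summary falls beyond one end of the simulator's range.

**Theorem 1.** *Suppose Assumption 1 holds and $\rho=0$. For every $\theta\in(0,1)$ there is a neighborhood $U$ of $e_0$ such that:*

*(a) For $e\in U$, some input distribution reproduces $\mu_1,\dots,\mu_m$ exactly if and only if $\Delta_0(e)=0$.*

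*(b) For every $\epsilon>0$,*

$$\inf_{e\in U}\mathbb P\Big((1-\theta)\sqrt n\,\Delta_0(e)-\epsilon\le q^*(e)\le(1+\theta)\sqrt n\,\Delta_\theta(e)+\epsilon\Big)\to1.$$

*Proof.* We first check domination. Consider a tight upper endpoint with gap $\gamma$, and a level $s\in(s^*-t_0,\,s^*-(1+\theta)\gamma_+]$. Then $b(e)-s\ge\frac\theta{1+\theta}(s^*-s)$. Since $\mu_v\le\|f_0\|_\infty\ell_v^{e_0}$ and $\beta\ge1$, tightness gives

$$2\mu_v\le C\ell_v^e\quad\text{on these levels},\tag{3}$$

with $C$ independent of $e$. Lower endpoints are alike. Take $\delta<1$ and $M$ from Lemma 1 for this $C$. Choose $U$ so that $|e-e_0|<\delta$, all $2\gamma_i(e)<\delta$, and $\Delta_\theta(e)<\delta/20$ on $U$.

(a) If $\Delta_0(e)=0$, no gap is positive. By (3), $\mu$ is admissible, and Lemma 1 applies. If $\Delta_0(e)>0$, some $\mu_v$ puts mass outside the simulator's range.

(b) The weighted sample puts no mass outside the range. Hence $q^*(e)\ge B/\sqrt n$ for a binomial $(n,\Delta_0(e))$ variable $B$. By Chebyshev's inequality, the lower bound fails with probability at most $1/(4\theta\epsilon\sqrt n)$.

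For the upper bound, split each continuous $I_v$ into $\lceil n^{2/3}\rceil$ intervals of equal $\mu_v$-mass, and each discrete $I_v$ into its atoms. Rescale $\mu_v$ on every cell so that the cell has its empirical mass. By Chernoff's bound, all scaling factors are within $\min(\theta,\delta/4)$ of one with probability tending to one. On this event, which does not depend on $e$, the rescaled tuple is within KS distance $2n^{-2/3}$ of the data.

Next delete the mass within $(1+\theta)\gamma_i(e)_+$ of each tight endpoint and renormalize. Call the result $\nu$. Deleting masses $x_-$ and $x_+$ at the two ends changes a distribution function $F$ into $(F-x_-)/(1-x_--x_+)$, clipped to $[0,1]$. The change is at most

$$\max(x_-,x_+)\le(1+\theta)\Delta_\theta(e).$$

By (3) and the choice of $U$, the tuple $\nu$ is admissible. So $\nu=T_ef$ for a density $f$ with $\|f\|_2\le M$.

Finally, condition on the data and let

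$$Z=\max_v\sup_x\Big|\frac1k\sum_jf(a^{(j)})I(X_v(a^{(j)},e)\le x)-\nu_v(-\infty,x]\Big|.$$

Symmetrization and Doob's inequality give $\mathbb EZ\le4mM/\sqrt k$. When $Z<1$, the weights $W_j\propto f(a^{(j)})$ match $\nu$ to within $2Z$. Hence

$$q^*(e)\le(1+\theta)\sqrt n\,\Delta_\theta(e)+2n^{-1/6}+2\sqrt n\,Z.$$

Since $k/n\to\infty$, the last term tends to zero in probability, uniformly on $U$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1:*

*(a) If all endpoints are slack, every $e$ in a fixed ball about $e_0$ reproduces all marginals exactly, and $q^*(e)\to0$ in probability.*

*(b) Otherwise let $\beta=\min_i\beta_i$. For some $c>0$, we have $\mathbb P(e\in E)\to1$ uniformly over $|e-e_0|\le cn^{-1/(2\beta)}$. If also $\tau_i(t)\sim c_it^{\beta_i}$ as $t\downarrow0$ and the gaps are differentiable at $e_0$, then for every $h\in\mathbb R^p$,*

$$q^*\big(e_0+n^{-1/(2\beta)}h\big)\to\max_{i:\beta_i=\beta}c_i\big(\nabla\gamma_i(e_0)\cdot h\big)_+^{\beta}\quad\text{in probability}.\tag{4}$$

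*Proof.* In (a), $\Delta_\theta\equiv0$. In (b), the gaps are locally Lipschitz and vanish at $e_0$, and $\tau_i(t)=O(t^{\beta_i})$. Substitute into Theorem 1(b), and let $\theta\downarrow0$ to get (4). ∎

By (4), the rescaled eligibility set converges locally in measure to the polyhedron

$$\{h:\nabla\gamma_i(e_0)\cdot h\le(q/c_i)^{1/\beta}\text{ whenever }\beta_i=\beta\},$$

which may be unbounded. The Brownian bridge used to calibrate $q$ does not appear in the limit.

## 5. Generic Simulators

We now verify the hypotheses for almost every smooth model, in the sense of prevalence [3]. The faces of $A$ include its interior. A smooth boundary counts as a face of dimension $d-1$ and has no vertices.

**Theorem 2.** *Fix $f_0$ and any $m$ summaries of class $C^\infty$. Replace $X_v(a,e)$ by $X_v(a,e)+R_v(a)$, where each $R_v$ is a polynomial of degree at most $N=2m+d$. For Lebesgue-almost every $(R_1,\dots,R_m)$, the resulting model satisfies Assumption 1(i)–(ii), has $\rho=0$, and has the following properties at $e_0$.*

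*(a) Suppose $\Omega$ is a smooth domain with $\bar\Omega\subset\operatorname{int}A$, and no summary attains an extreme over $\bar\Omega$ at a critical point. Then all endpoints are slack.*

*(b) Suppose $\Omega=\operatorname{int}A$, and no vertex of $A$ is extremal for two summaries. Then all endpoints are tight, and an extreme attained in the relative interior of an $r$-dimensional face has $\beta_i=d-r/2$. If $f_0$ extends to a positive continuous function on $A$, then (4) holds.*

Appendix B contains the proof. In case (b) we have $2\beta\ge d$, so $E$ shrinks no faster than $n^{-1/d}$. For $d=5$, as in the Challenge, the scale in (4) lies between $n^{-1/5}$ and $n^{-1/10}$.

This loss comes from using marginals. If $X$ embeds $A\times E_0$ in $\mathbb R^m$, with $E_0$ compact, one observation determines $e$. That property survives small perturbations $R$, and Theorem 2 applies to almost all of them.

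Example (2) with $c=1$ can be checked directly. The three gradients are pairwise independent on the closed disc. No point is then extremal for two summaries, so Assumption 1 holds with slack endpoints. Relations are smooth by Lemma 2 below. If $g_3'\ne0$ somewhere, then on an open set

$$g_1'(a_1)/g_2'(a_2)=(2a_1+a_2)/(a_1+2a_2).$$

The logarithm of the left side has zero mixed derivative. That of the right side has mixed derivative $2(a_1+2a_2)^{-2}-2(2a_1+a_2)^{-2}$, which is nonzero off the diagonal. So $g_3$ is constant, hence so are $g_1$ and $g_2$, and $\rho=0$.

## 6. Counting the Identifiable Parameters

Structured simulators can have relations. Say that the marginals *locally identify* $e$ if, for some neighborhood $U$ of $e_0$ and some $\delta>0$, no tuple within KS distance $\delta$ of $\mu$ is produced at two different parameters in $U$, whatever the two input distributions. Castelnuovo's number is

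$$\pi(d,m)=\sum_{i\ge1}\big(m-i(d-1)-1\big)_+.$$

**Theorem 3.** *Consider models with $C^\infty$ summaries that satisfy Assumption 1 with slack endpoints, and in which any $\min(m,d)$ of the gradients $\nabla X_v(a,e_0)$ are linearly independent at every $a\in\Omega$.*

*(a) If the marginals locally identify $e$, then $p\le\rho\le\pi(d,m)$.*

*(b) For all $m>d\ge2$ there is such a model with $p=\pi(d,m)$ in which they do, and in which $E$ has diameter $O_p(n^{-1/2})$.*

Within this class, identifying $p$ parameters takes about $\sqrt{2(d-1)p}$ summaries for large $p$. For the dimensions of the Challenge, $d=5$ and $p=4$, the minimum is nine.

*Proof.* (a) The bound $\rho\le\pi(d,m)$ is due to Bol and Chern (see [4, 5]). We include its proof in our setting. Relations are smooth by Lemma 2. Fix $a\in\Omega$, and let $L_v$ be the differential of $X_v(\cdot,e_0)$ at $a$.

Any collection of at most $i(d-1)+1$ of the powers $L_v^i$ is linearly independent. To isolate one of them, split the others into $i$ groups of size at most $d-1$. For each group, differentiate along a direction that is annihilated by the group but not by the chosen form.

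Suppose all derivatives of orders $1,\dots,i-1$ of a relation vanish at the levels of $a$. Then $\sum_vg_v^{(i)}L_v^i=0$, which leaves at most $(m-i(d-1)-1)_+$ dimensions for the derivatives of order $i$. For $i=m$ the powers are independent at every point. Differentiating the relation $m$ times therefore expresses each $g_v^{(m)}(X_v)$ linearly, with smooth coefficients, in the vector $Y=(g_w^{(i)}(X_w))_{w,\,1\le i<m}$. So $Y$ solves a homogeneous linear differential equation along every smooth path in $\Omega$, and $Y(a)=0$ forces the relation to be constant. Summing over $i$ gives the bound.

Now suppose $p>\rho$. Apply Lemma 1 with $\nu=\mu$ and an arbitrarily small $\sigma$. On every sufficiently small sphere about $e_0$, the sets

$$\Phi(e)=\Big\{t\in[-\sigma,\sigma]^\rho:\ \mu+\sum_it_i\zeta^i=T_ef\text{ for some }f\ge0,\ \|f\|_2\le M\Big\}$$

are nonempty and convex. The graph of $\Phi$ is closed, by weak compactness in $L^2$ and uniform continuity of the summaries.

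A partition of unity gives continuous maps $\varphi_j$ from the sphere to $\mathbb R^\rho$ such that $\varphi_j(e)$ is a convex combination of points of sets $\Phi(e')$ with $|e'-e|\le1/j$. By the Borsuk–Ulam theorem, $\varphi_j$ takes equal values at some antipodal pair. Passing to a subsequence, and using convexity and the closed graph, we obtain an antipodal pair $e_0\pm h$ with $\Phi(e_0+h)\cap\Phi(e_0-h)\ne\emptyset$. These two parameters produce the same tuple, and it is arbitrarily close to $\mu$. So local identification fails.

(b) Let $\Omega$ be a ball with closure in $\operatorname{int}A$, and put

$$L_v(a)=a_1+a_2v+\dots+a_dv^{d-1}.$$

Any $d$ of these forms are independent. As a polynomial in $v$, the power $L_v^i$ has degree $i(d-1)$, so $L_1^i,\dots,L_m^i$ span at most $i(d-1)+1$ dimensions. This gives $p=\pi(d,m)$ tuples of polynomials $g^1,\dots,g^p$, independent modulo constants, with $\sum_vg_v^l(L_v)\equiv0$.

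Set $\psi_v(s,e)=s+\sum_{l=1}^pe_l(g_v^l)'(s)$. Fix a compact interval $J$ containing every $L_v(A)$ in its interior. For $e$ in a small ball $E_0$ about the true value $0$, define $X_v(a,e)\in J$ by $\psi_v(X_v,e)=L_v(a)$. At the true value $X_v=L_v$, so the model belongs to the stated class. Any tuple $\nu$ produced at $e$ satisfies

$$\Psi_l(e,\nu):=\sum_v\int g_v^l(\psi_v(s,e))\,\nu_v(ds)=0,\qquad l=1,\dots,p.$$

The Jacobian $D_e\Psi(0,\mu)$ is the Gram matrix with entries $\sum_v\int(g_v^l)'(g_v^{l'})'\,d\mu_v$, which is positive definite. By integration by parts, $\Psi$ and $D_e\Psi$ are Lipschitz in $\nu$ for the KS distance. So for $E_0$ small and $\nu$ near $\mu$, there is a uniform $c>0$ with

$$(e-e')\cdot\big(\Psi(e,\nu)-\Psi(e',\nu)\big)\ge c|e-e'|^2.$$

If $\nu$ and $\nu'$ are produced at $e$ and $e'$, it follows that $|e-e'|$ is at most a constant times their KS distance. This proves local identification. Eligible parameters produce tuples within $q/\sqrt n$ of the data, which gives the bound on the diameter. ∎

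## 7. Related Literature

The coverage theorem of [1] builds on Goeva, Lam, Qian and Zhang [6], whose importance weights we use in the last step of Theorem 1. That paper also introduces an identifiability gap for functionals of the input. Bai et al. [7] bound the probability of accepting a parameter whose output distribution is at a given KS distance from the truth, in a model where the parameter determines the output distribution. Our results concern the prior question of whether that distance is positive, and how large it is, once the input distribution is optimized.

Cui and Xu [8] show, for latent variable models such as the logistic one, that small changes in the parameter can be offset by changing the latent distribution. In our setting the joint law can identify the parameter from a single noiseless observation, and the failure comes from passing to marginals. Our relations are moment conditions that eliminate an unknown latent distribution, an idea developed by Bonhomme [9] as functional differencing.

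The separation argument for measures with given marginals is classical [10]. Joint mixability [11] is the corresponding existence problem on a hyperplane. Relations appear in additive regression as concurvity [12], and the compactness of conditional expectations between coordinates, which underlies Lemma 3, is familiar from [13]. From web geometry [4, 5] we take the rank bound, the extremal linear webs, and the fact that generic webs have rank zero. The coefficient count in Appendix B goes back to Hilbert's argument against analytic superposition. To our knowledge, Lemma 1, the evaluation of $q^*$, and the identification of $\pi(d,m)$ as a sharp parameter count are new.

## 8. Discussion

In the regimes studied here, additional smooth summaries generically contribute only additional range checks near the truth. Local information has to come from summaries designed to satisfy relations, as in Theorem 3(b), or from joint constraints, such as requiring each observation to lie near the surface $X(A,e)$.

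Both dimension and smoothness matter. For $d=1$, the marginals of $a$ and of a continuous increasing function of $a$ determine that function on the support. Without smoothness, a single injective Borel summary determines the whole output law.

Our results are local. The neighborhood $U$ depends on the model and may shrink as $m$ grows, and we have not quantified its size. Theorem 2(b) leaves open the case of a vertex that is extremal for several summaries. We have also not verified Assumption 1 or computed the rank for the Challenge simulator. The wide eligible ranges reported in [1] are consistent with our results, but may have other causes.

## Appendix A. Proof of Lemma 1

We start with two consequences of the change-of-variables formula.

First, let $\phi\in C_c(\Omega')$. For $e$ near $e_0$, $T_e\phi$ is a test tuple. As $e\to e_0$, its densities converge uniformly and stay supported in fixed compact subsets of the $I_v^\circ$. By Assumption 1(ii), it follows that the density of $\mu_v$ is bounded away from zero on compact subsets of $I_v^\circ$.

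Second, let $s_0\in I_v$ have a witness, and let $\chi\ge0$ be a smooth bump with small support, positive at the witness. Under $\chi P_0$, the summary $X_v(\cdot,e)$ has a continuous density $D(s,e)$. It is bounded away from zero for $s$ in a neighborhood $V$ of $s_0$ and $e$ near $e_0$. There, each pair $(X_v,X_w)$, $w\ne v$, has a continuous density $D(s,e)\kappa_w(s,u,e)$, with $u$ confined to a compact subset of $I_w^\circ$. For a measure $\xi=\omega\lambda_v$ on $V$, the function $f=\chi\,\omega(X_v)/D(X_v,e)$ satisfies

$$(T_ef)_v=\xi,\qquad (T_ef)_w=\Big(\int\kappa_w(s,\cdot,e)\,\xi(ds)\Big)\lambda_w\quad(w\ne v).\tag{5}$$

**Lemma 2.** *Assume 1(ii). Let $\Gamma_v$ be signed Radon measures on $I_v^\circ$ such that*

$$\sum_v\int\frac{d(T_{e_0}\phi)_v}{d\lambda_v}\,d\Gamma_v=0\quad\text{for all }\phi\in C_c(\Omega').$$

*Then $\Gamma_v=g_v\lambda_v$ for a relation $g$. If the summaries are $C^\infty$, so is every relation.*

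*Proof.* For $s_0\in I_v^\circ$, take a witness in $\Omega$ and test with the function in (5), for arbitrary $\omega\in C_c(V)$. This shows that on $V$ the measure $\Gamma_v$ has the density

$$g_v(s)=-\sum_{w\ne v}\int\kappa_w(s,u,e_0)\,\Gamma_w(du).$$

This density is continuous, and it is smooth when the summaries are. The hypothesis now reads $\int\phi\,T_{e_0}^*g\,dP_0=0$ for all $\phi$, so $g$ is a relation. Every relation satisfies the hypothesis, which gives the last claim. ∎

Write $x_-=\max(-x,0)$, and $|\xi|$ for the mass of a positive measure $\xi$.

**Lemma 3.** *Suppose Assumption 1 holds, $e_j\to e_0$, $\delta_j\to0$, and $\nu^j$ is $(C,\delta_j)$-admissible for $e_j$. For every $\epsilon>0$ there are a finite set $\mathcal T$ of test tuples and a constant $C_\epsilon$ such that, for large $j$,*

$$\int(g_v)_-\,d\xi\le|\xi|\max_{\psi\in\mathcal T}|\langle\psi,g\rangle|+\epsilon\langle\nu^j,|g|\rangle+C_\epsilon\|(T_{e_j}^*g)_-\|_2\tag{6}$$

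*for all bounded Borel tuples $g$, all $v$, and all measures $0\le\xi\le\nu_v^j$.*

*Proof.* We claim that each $s_0\in I_v$ has a neighborhood $V$ and a test tuple $\psi$, with $\psi_v=0$, having the following property. For large $j$, every $0\le\xi\le\nu_v^j$ carried by $V$ equals $(T_{e_j}f)_v$ for some $f\ge0$ with uniformly bounded $L^2$ norm and

$$-\tfrac\epsilon3\,\alpha\,\nu_w^j\le(T_{e_j}f)_w-|\xi|\psi_w\le\tfrac\epsilon3\,\alpha\,\nu_w^j\qquad(w\ne v).\tag{7}$$

Here $\alpha=|\xi|$ if $s_0$ has a witness, and $\alpha=1$ if $s_0$ is tight. We will use that, for large $j$, the density of $\nu_w^j$ is bounded away from zero on any given compact subset of $I_w^\circ$.

If $s_0$ has a witness, use (5) and put $\psi_w=\kappa_w(s_0,\cdot,e_0)\lambda_w$. Uniform continuity of $\kappa_w$ gives (7) once $V$ is small. The $L^2$ bound follows from $\xi\le2\mu_v$ and Assumption 1(i).

If $s_0$ is tight, put $\psi=0$ and $f=(d\xi/d\ell_v^{e_j})(X_v(\cdot,e_j))\le C$. For any $r>0$, uniqueness of $a^*$ shows that $f$ vanishes outside the ball of radius $r$ about $a^*$, once $V$ is small and $j$ is large. A branch with nonzero gradient maps Lebesgue measure on this ball to a measure of density $O(r^{d-1})$. A discrete summary maps it to a measure of mass $O(r^d)$. The values of $X_w$ stay in a fixed compact subset of $I_w^\circ$. Since $d\ge2$, (7) holds for small $r$. This proves the claim.

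Cover $I_v$ by finitely many such neighborhoods. Restrict $\xi$ to $\{g_v<0\}$ and split it among them. Each piece $\xi'$, with its function $f$, satisfies

$$-\int g_v\,d\xi'=\sum_{w\ne v}\int g_w\,d(T_{e_j}f)_w-\int f\,T_{e_j}^*g\,dP_0.$$

The last term, with its sign, is at most $\|f\|_2\|(T_{e_j}^*g)_-\|_2$. Apply (7) and sum over the pieces. The values of $\alpha$ add up to at most $3$, which gives (6). ∎

*Proof of Lemma 1.* Suppose the claim fails for every choice $\delta=1/j$, $M=j$, at some $(e_j,\nu^j)$. The set

$$\Big\{T_{e_j}f-\sum_it_i\zeta^i:\ f\ge0,\ \|f\|_2\le j,\ |t_i|\le\sigma\Big\}$$

is convex, and it is compact in the weak topology induced by bounded Borel tuples. It does not contain $\nu^j$. Separation gives a bounded tuple $g^j$ such that, with $G^j=T_{e_j}^*g^j$,

$$\langle\nu^j,g^j\rangle+j\|G^j_-\|_2+\sigma\sum_i|\langle\zeta^i,g^j\rangle|<0.\tag{8}$$

Adding constants with sum zero to the components changes no term of (8). We may therefore assume that $\int g_v^j\,d\nu_v^j<0$ for every $v$. Rescale so that

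$$\langle\nu^j,g^j_-\rangle=1.\tag{9}$$

Then $\langle\nu^j,|g^j|\rangle\le2$ and $\|G^j_-\|_2\le1/j$. In particular, $g_v^j$ is bounded in $L^1$ on compact subsets of $I_v^\circ$. Along a subsequence, each $g_v^j\lambda_v$ converges vaguely on $I_v^\circ$ to a signed Radon measure $\Gamma_v$.

*Step 1: $G^j\to0$ in $L^1_{\rm loc}(\Omega')$.* Fix a compact $K\subset\Omega'$ and $\eta\in(0,1/2)$. Choose $\chi\in C_c(\Omega')$ with $0\le\chi\le1$, $\chi=1$ on $K$, and $\int\chi f_0\,dP_0\ge1-\eta$. Put $\phi=(1-\eta)\chi f_0$.

We have $T_{e_0}\phi\le(1-\eta)\mu$, and the densities of $T_{e_j}\phi$ converge uniformly on fixed compact supports. So $\xi^j=\nu^j-T_{e_j}\phi$ is nonnegative for large $j$, and each of its components has mass at most $2\eta$. From $\int\phi G^j\,dP_0=\langle\nu^j,g^j\rangle-\langle\xi^j,g^j\rangle$ and $\langle\nu^j,g^j\rangle<0$, we get

$$\tfrac12\int_Kf_0G^j_+\,dP_0+|\langle\nu^j,g^j\rangle|\le\langle\xi^j,g^j_-\rangle+\|\phi\|_2/j.$$

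By (6), the upper limit of the right side is at most $m(2\eta B_\epsilon+2\epsilon)$. Here $B_\epsilon=\limsup_j\max_{\psi\in\mathcal T}|\langle\psi,g^j\rangle|$ is finite and does not depend on $\eta$. Let $\eta\to0$ and then $\epsilon\to0$. Together with $\|G^j_-\|_2\to0$, this proves Step 1. It also shows that $\langle\nu^j,g^j\rangle\to0$, so (8) gives $\langle\zeta^i,g^j\rangle\to0$ for every $i$.

*Step 2: the limit is constant.* For $\phi\in C_c(\Omega')$, Step 1 gives $\langle T_{e_j}\phi,g^j\rangle\to0$. So $\Gamma$ satisfies the hypothesis of Lemma 2, and its densities form a relation. This relation is annihilated by every $\zeta^i$. It is therefore a tuple of constants $c=(c_v)$ with $\sum_vc_v=0$.

*Step 3: contradiction.* Apply (6) to $g^j-c$ with $\xi=\nu_v^j$. The first term on the right tends to zero by vague convergence. The last tends to zero because $T_{e_j}^*c=0$. Since $\epsilon$ is arbitrary,

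$$\int(g_v^j-c_v)_-\,d\nu_v^j\to0.$$

As $\int g_v^j\,d\nu_v^j<0$, this forces $c_v\le0$ for every $v$, and hence $c=0$. But then $\langle\nu^j,g^j_-\rangle\to0$, contradicting (9). ∎

## Appendix B. Proof of Theorem 2

Write $X_v$ for the perturbed summary, evaluated at $e_0$ unless $e$ is shown. At each point, the map from $R_v$ to the degree-$N$ Taylor polynomial of $X_v$ is an affine bijection. We discard countably many null sets of polynomials, using Fubini's theorem where some coefficients are held fixed.

*Assumption 1(i).* Apply Sard's theorem to the linear part of $R_v$. For almost every $R_v$, the summary and its restrictions to the faces of $A$ are Morse functions, and at each critical point of such a restriction the inward derivatives are nonzero. The extremes over $\bar\Omega$ are attained at unique points, because the convex function $u\mapsto\max_{\bar\Omega}(\pm X_v+u\cdot a)$ is almost everywhere differentiable.

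In particular, $X_v$ has finitely many critical points in $A$. A dyadic shell of radius $r$ about one of them contributes to $\mu_v$ a density $O(r^{d-2})$ on an interval of length $O(r^2)$. The $L^2$ norms of these contributions are $O(r^{d-1})$, which is summable. The rest of $A$ contributes a bounded density.

*Assumption 1(ii).* Fix $R_v$ and a chart in which $X_v$ is the first coordinate, and let $w\ne v$. Require the first $N$ derivatives of $X_w$ in the second coordinate to vanish at a given point. This confines $R_w$ to an affine subspace of codimension $N$ that depends smoothly on the point. Since $N>d$, the union of these subspaces is null. So, almost surely, no $X_w$ is constant on an open piece of a regular level set of $X_v$.

For $s\in I_v^\circ$, the set $\{X_v=s\}$ separates the connected open set $\Omega$. As $d\ge2$, it is infinite, and so contains an open piece of regular hypersurface. On this piece, each closed set where $\nabla X_v$ and $\nabla X_w$ are dependent has empty interior. Any point outside their finite union is a witness.

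*Rank zero.* Let $g$ be a nonconstant relation. It is smooth by Lemma 2, so $g_v'(X_v(a))\ne0$ for some $v$ and some rational point $a\in\Omega'$. Near $a$,

$$X_v=g_v^{-1}\Big(-\sum_{w\ne v}g_w(X_w)\Big).$$

Fix $v$, $a$ and $(R_w)_{w\ne v}$. The degree-$N$ Taylor polynomial of the right side is a polynomial function of the $m(N+1)$ Taylor coefficients of $m$ univariate functions. But $R_v$ ranges over a space of dimension

$$\binom{N+d}{d}\ge\frac{(N+1)(N+2)}2>m(N+1).$$

So $R_v$ lies in a null set.

*Endpoints.* Let $a^*$ be an extreme point of $X_v$ on $\bar\Omega$. It depends only on $R_v$. For $w\ne v$ and almost every $R_w$, the vector $\nabla X_w(a^*)$ is not a multiple of $\nabla X_v(a^*)$, and in particular is nonzero. Unless $a^*$ is a vertex, a smooth curve in $\bar\Omega$ passes through it, and $X_w$ almost surely has nonzero derivative along that curve. Hence $X_w(a^*)\in I_w^\circ$. At a vertex, this holds by the hypothesis in (b).

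In case (a), $a^*$ is therefore a witness. In case (b), the first two conditions for tightness hold, and it remains to check the third.

Say $a^*$ is a maximum on an $r$-dimensional face. Take local coordinates $(x,z)\in\mathbb R^r\times\mathbb R_+^{d-r}$. The Hessian in $x$ is negative definite and the derivatives in $z$ are negative. By the implicit function theorem, the maximizer for $e$ near $e_0$ is $(x(e),0)$ with $x(e)$ smooth, so $b(e)$ is smooth. Write

$$(x,z)=\big(x(e)+t^{1/2}\bar x,\ t\bar z\big),\qquad|\bar x|^2+\sum_l\bar z_l=1.$$

In these coordinates, $P_0$ is a positive continuous multiple of the product of $t^{\beta-1}dt$ and a finite measure in $(\bar x,\bar z)$, where $\beta=r/2+(d-r)\ge1$. By Taylor's theorem, as $(t,e)\to(0,e_0)$, the derivative $\partial_t[b(e)-X_v(\cdot,e)]$ converges uniformly to a positive continuous function of $(\bar x,\bar z)$.

Changing variables from $t$ to $b(e)-X_v(\cdot,e)$ along each ray gives the required two-sided bound on the density of $\ell_v^e$. When $f_0$ is continuous and positive at $a^*$, the same change of variables gives $\tau_i(t)\sim c_it^{\beta}$ with $c_i>0$, so (4) applies. ∎
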